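# Exact moderate deviation asymptotics for deconvolution kernel density estimators with supersmooth or ordinary smooth measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform distance between the deconvolution kernel density estimator and its mean. The error characteristic function has no zeros and behaves like $c_0t^{-\beta}$ or like $c_0t^{-\beta}\exp(-\mu t^\lambda)$. For smooth kernels in the first case, and band-limited kernels with a power-type edge in the second, we determine the moderate deviation probabilities up to a factor $1+o(1)$. In the supersmooth case the formula contains an explicit clustering factor, which changes its behavior at about $h^{-\lambda}$ standard deviations, where $h$ is the bandwidth. Pointwise and uniform moderate and large deviation theorems on the logarithmic scale are also proved for both kinds of errors.

*MSC:* primary 62G07; secondary 60F10, 60G70

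## 1. Introduction

In the errors-in-variables model one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. The error $\varepsilon$ is independent of $X$ and has a known characteristic function $\phi_\varepsilon$. The usual estimator of the density $f_X$ of $X$, due to Carroll and Hall (1988) and Stefanski and Carroll (1990), is

$$\hat f_n(x)=\frac1{2\pi n}\sum_{j=1}^n\int e^{-\mathrm it(x-Y_j)}\frac{\phi_K(th)}{\phi_\varepsilon(t)}\,\mathrm dt, \tag{1.1}$$

where $\phi_K$ is the Fourier transform of a kernel and $h=h_n$ is a bandwidth. The error is called ordinary smooth if $\phi_\varepsilon$ decays like a power, and supersmooth of order $\lambda$ if it decays like $\exp(-\mu|t|^\lambda)$.

Much is known about the weak limits of (1.1). Fan (1991) and van Es and Uh (2004, 2005) proved asymptotic normality, and the latter authors found that the cases $\lambda<1$, $\lambda=1$ and $\lambda>1$ behave differently. For the supremum distance on an interval, Bissantz et al. (2007) obtained a Gumbel limit with ordinary smooth errors, and van Es and Gugushvili (2008) obtained a Rayleigh limit for $\lambda=2$.

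Less is known about deviation probabilities. For error-free data, logarithmic asymptotics are given by Louani (1998), Gao (2003) and Mokkadem et al. (2005). Song (2010) proved pointwise and uniform moderate deviation theorems for (1.1) with ordinary smooth errors. These are also logarithmic, and the uniform theorem requires a Vapnik–Červonenkis (VC) condition. That paper leaves open the large deviations in the ordinary smooth case, and both the moderate and the large deviations in the supersmooth case. We know of no later solution.

Under the conditions of Section 2, Theorems 2.1 and 2.2 answer these three questions and remove the VC condition. Our main result, Theorem 2.3, goes further: throughout the moderate range it gives the uniform deviation probability itself, rather than its logarithm. With ordinary smooth errors and a sufficiently smooth kernel, the answer is a formula of Rice type. With supersmooth errors the estimator oscillates rapidly inside a slowly varying envelope, so high peaks can come in clusters, and the formula acquires an extra factor that we compute. As a consequence, for $\lambda>1$ and deviations of $z$ standard deviations with $z\to\infty$ and $z=o(n^{1/6})$, the Rayleigh tail $e^{-z^2/2}$ is asymptotically correct for the supremum over $\mathbb R$ if and only if $z=o(h^{-\lambda})$.

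Several ideas are borrowed. The change of measure followed by a local limit theorem is the method of Siegmund and Yakir (2000) and Nardi et al. (2008). The resulting ratio of a maximum to a sum also appears in Dieker and Yakir (2014). The asymptotic uniformity of $Y/h$ modulo $2\pi$ was used by van Es and Uh (2005). Clustering of crossings of narrow-band Gaussian processes was studied by Vanmarcke (1975) and Ditlevsen and Lindgren (1988). Our process is neither Gaussian nor stationary, and the number of oscillations per envelope diverges together with the level.

Section 2 states the assumptions and the results, and Section 3 contains the proofs.

## 2. Assumptions and main results

We always assume the following two conditions.

**(A1)** The density $f_Y$ of $Y$ is continuous and vanishes at $\pm\infty$, and $\phi_\varepsilon$ has no zeros. The function $\phi_K$ is real, even, bounded and not almost everywhere zero. Also $h\to0$.

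**(A2)** For some complex $c_0\ne0$, one of the following holds.

- **(O)** $t^\beta\phi_\varepsilon(t)\to c_0$ as $t\to+\infty$, with $\beta\ge0$, and $\sum_{k\ge0}(1+k)^\beta\|\phi_K\|_{L^2[k,k+1]}<\infty$. In this case we put $\lambda=0$.
- **(S)** $t^\beta e^{\mu t^\lambda}\phi_\varepsilon(t)\to c_0$ as $t\to+\infty$, with $\beta\in\mathbb R$ and $\lambda,\mu>0$. Moreover, $\phi_K=0$ outside $[-1,1]$, and $\phi_K(1-t)\sim At^\alpha$ as $t\downarrow0$, with $A\neq0$ and $\alpha\ge0$.

Gamma and double exponential errors fall under (O). The series in (O) converges under the condition $\int(|\phi_K|+|\phi_K'|)|t|^\beta\,\mathrm dt<\infty$ of Song (2010), because $\sup_{[k,k+1]}|\phi_K|\le\int_k^{k+1}(|\phi_K|+|\phi_K'|)$. Centered normal and all other symmetric stable errors fall under (S), which allows the sinc kernel ($\alpha=0$). No moments of $Y$ and no smoothness of $f_X$ are assumed.

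We usually suppress the index $n$. Under (O), let

$$w=h,\quad \omega=0,\quad B=h^{-\beta-1},\quad G(s)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-\mathrm its}\frac{t^\beta\phi_K(t)}{c_0}\,\mathrm dt .$$

Under (S), let

$$w=\mu\lambda h^{1-\lambda},\quad \omega=\frac wh,\quad B=\frac{A\,\Gamma(\alpha+1)}{\pi w\,\omega^\alpha\phi_\varepsilon(1/h)},\quad G(s)=(1-\mathrm is)^{-\alpha-1}.$$

Put $d=w$ if $\lambda<1$ and $d=1$ if $\lambda\ge1$. The effective sample size is $nd$. With $I_0(t)=(2\pi)^{-1}\int_0^{2\pi}e^{t\cos\vartheta}\mathrm d\vartheta$, define

$$\Psi_x(t)=\begin{cases} f_Y(x)\int(e^{tG(s)}-1-tG(s))\,\mathrm ds,&\lambda=0,\\ f_Y(x)\int(I_0(t|G(s)|)-1)\,\mathrm ds,&0<\lambda<1,\\ \log E\,I_0\big(t|G((x-Y)/\mu)|\big),&\lambda=1,\\ \log I_0(t),&\lambda>1,\end{cases}$$

and $\Psi_x^*(u)=\sup_t\{tu-\Psi_x(t)\}$. We shall see that

$$\operatorname{Var}\hat f_n(x)=\frac{|B|^2d}{n}\big(\Psi_x''(0)+o(1)\big),\qquad \sigma_n^2:=\sup_x\operatorname{Var}\hat f_n(x)\sim\frac{|B|^2d}{n}\max_x\Psi_x''(0). \tag{2.1}$$

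The moderate range is described by

**(A3)** $z=z_n\to\infty$, $\ \log(1/d)=o(z^2)$ and $z^2=o(nd)$.

Under (O) this is the range of Song (2010), whose $b_n$ corresponds to $z\sqrt{nh}$. For $\lambda\ge1$ it only says that $z\to\infty$ and $z=o(\sqrt n)$.

We begin with the pointwise result.

**Theorem 2.1.** *Assume (A1) and (A2), and let $\Psi_x''(0)>0$.*

*(i) Under (A3), $[\hat f_n(x)-E\hat f_n(x)]/(z|B|\sqrt{d/n})$ satisfies the large deviation principle with speed $z^2$ and rate function $u^2/(2\Psi_x''(0))$.*

*(ii) If $nd\to\infty$, then $[\hat f_n(x)-E\hat f_n(x)]/(|B|d)$ satisfies the large deviation principle with speed $nd$ and rate function $\Psi_x^*$.*

In the uniform results, $\|\cdot\|_\infty$ is the supremum norm on the whole line.

**Theorem 2.2.** *Assume (A1) and (A2).*

*(i) Under (A3), $\ z^{-2}\log P(\|\hat f_n-E\hat f_n\|_\infty>z\sigma_n)\to-1/2$.*

*(ii) Let $nd\to\infty$ and $\log(1/d)=o(nd)$. Let $u>0$, with $u<1$ if $\lambda\ge1$. Then*

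$$\frac1{nd}\log P\big(\|\hat f_n-E\hat f_n\|_\infty>u|B|d\big)\to-\inf_x\min\{\Psi_x^*(u),\Psi_x^*(-u)\}.$$

Under (O), parts (i) give Theorems 2.1 and 2.2 of Song (2010) under weaker conditions. For the exact asymptotics we need one more condition, which concerns only the ordinary smooth case.

**(A4)** Under (O), $\int|t|^{2\beta+6}\phi_K(t)^2\,\mathrm dt<\infty$.

Define a curvature constant by

$$a=\|G'\|_2^2/\|G\|_2^2\ \ (\lambda=0),\qquad a=(2\alpha+1)/4\ \ (0<\lambda<1),\qquad a=\alpha+1\ \ (\lambda>1).$$

For $\lambda=1$, the function $x\mapsto\Psi_x''(0)$ is positive, real analytic and vanishes at infinity, so it has finitely many maximizers $x_i$. In this case let $a=a(x)=-|\rho_i|''(0)$, where $x_i$ is a maximizer nearest to $x$ and

$$\rho_i(t)=\frac{E\big[G(t+(x_i-Y)/\mu)\,\overline{G((x_i-Y)/\mu)}\,\big]}{E|G((x_i-Y)/\mu)|^2}.$$

Lemma 3.4 shows that $a>0$. Finally, let $D_n=\{x:\operatorname{Var}\hat f_n(x)\ge\sigma_n^2/2\}$, and introduce the pointwise Chernoff exponents

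$$J_n^\pm(x)=\sup_\theta\Big\{\theta z-\log E\exp\big(\pm\theta[\hat f_n(x)-E\hat f_n(x)]/\sigma_n\big)\Big\}.$$

**Theorem 2.3.** *Under (A1)–(A4),*

$$P\big(\|\hat f_n-E\hat f_n\|_\infty>z\sigma_n\big)\sim\frac1{2\pi h}\int_{D_n}\Theta_n\,\big(e^{-J_n^+(x)}+e^{-J_n^-(x)}\big)\,\mathrm dx. \tag{2.2}$$

*Here $\Theta_n=\sqrt a$ under (O). Under (S),*

$$\Theta_n=2\Phi\Big(\frac{\sqrt a\,\ell}2\Big)-1,\qquad \ell=\frac{\pi z}{\omega}=\frac{\pi zh^\lambda}{\mu\lambda},$$

*where $\Phi$ is the standard normal distribution function.*

If $z=o((nd)^{1/6})$, then $J_n^\pm(x)$ may be replaced by $z^2\sigma_n^2/(2\operatorname{Var}\hat f_n(x))$; see (3.9). Under (S), $1/\Theta_n$ can be read as the mean number of peaks in a cluster. For $\lambda>1$, which includes normal errors, the integral can be evaluated.

**Corollary 2.1.** *Assume (A1) and (S) with $\lambda>1$. If $z\to\infty$ and $z=o(\sqrt n)$, then*

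$$P\big(\|\hat f_n-E\hat f_n\|_\infty>z\sigma_n\big)\sim\frac{e^{-\min_{D_n}J_n^+}+e^{-\min_{D_n}J_n^-}}2\int_0^1e^{-(\alpha+1)\ell^2t^2/8}\,\mathrm dt .$$

*If also $z=o(n^{1/6})$, the first factor may be replaced by $e^{-z^2/2}$. In that range the probability is equivalent to $e^{-z^2/2}$ if and only if $zh^\lambda\to0$.*

For normal errors and the usual bandwidths $h\asymp(\log n)^{-1/2}$, the Rayleigh tail therefore fails already at $z\asymp\log n$.

One may replace $E\hat f_n$ by $f_X$ on the left of (2.2) whenever $\|E\hat f_n-f_X\|_\infty=o(\sigma_n/z)$. Indeed, $\partial J_n^\pm/\partial z=O(z)$ on $D_n$ by (3.9), so changing $z$ by $o(1/z)$ multiplies the right side by $1+o(1)$.

## 3. Proofs of the main results

The letters $c,C$ denote positive constants, and $H^k$ is the $L^2$ Sobolev space. We write $O(h^\infty)$ for a quantity that is $O(h^N)$ for every $N$. We first separate the oscillation of the estimator from its envelope.

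**Lemma 3.1.** *We have $\hat f_n(ws)=|B|n^{-1}\sum_jL_s(Y_j)$, where*

$$L_s(y)=\operatorname{Re}[e^{-\mathrm i\omega s}\zeta_s(y)],\qquad \zeta_s(y)=\frac B{|B|}e^{\mathrm i\omega y/w}G_n(s-y/w),$$

*and $G_n\to G$ uniformly and in $L^2$. Under (S) the convergence holds in every $H^k$. Under (O) and (A4) it holds in $H^3$.*

**Proof.** Under (O), take $G_n(s)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{-\mathrm its}\phi_K(t)h^\beta/\phi_\varepsilon(t/h)\,\mathrm dt$. We have $h^\beta/|\phi_\varepsilon(t/h)|\le C(1+t)^\beta$ and $(1+|t|)^\beta\phi_K\in L^1\cap L^2$. Dominated convergence and Plancherel's theorem give the claims.

Under (S), substitute $t=(1-r/\omega)/h$ in the part $t>0$ of (1.1). This gives $G_n(s)=\int_0^\omega e^{\mathrm irs}q_n(r)\,\mathrm dr$, where

$$q_n(r)=\frac{\omega^\alpha\phi_K(1-r/\omega)}{A\,\Gamma(\alpha+1)}\,\frac{\phi_\varepsilon(1/h)}{\phi_\varepsilon((1-r/\omega)/h)}\to\frac{r^\alpha e^{-r}}{\Gamma(\alpha+1)}.$$

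Now $|\phi_\varepsilon(t)|\asymp(1+t)^{-\beta}e^{-\mu t^\lambda}$ for $t\ge0$. On $(0,1]$ we have $|\phi_K(1-t)|\le Ct^\alpha$ and $1-(1-t)^\lambda\ge\min(1,\lambda)t$. The ratio of the algebraic factors of $\phi_\varepsilon$ is bounded for $r\le\omega/2$, and is at most $Cr^{|\beta|/\lambda}$ for $r>\omega/2$. Hence $|q_n(r)|\le Ce^{-cr}$, and dominated convergence applies again. □

**Lemma 3.2.** *Assume (S). Let $\boldsymbol\zeta$ be a vector formed by finitely many functions $\partial_s^k\zeta_s$, taken at arbitrary points $s$. Let $F$ be a smooth function of the real and imaginary parts with $F(0)=0$, and let $F_0(x)=(2\pi)^{-1}\int_0^{2\pi}F(e^{\mathrm i\vartheta}x)\,\mathrm d\vartheta$. Then*

$$EF(\boldsymbol\zeta(Y))=EF_0(\boldsymbol\zeta(Y))+O(h^\infty).$$

*This is uniform in the points $s$, and over families of $F$ whose derivatives of each order are locally uniformly bounded.*

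**Proof.** Write $\boldsymbol\zeta(y)=e^{\mathrm iy/h}\mathbf G(y/w)$, where $\mathbf G$ is bounded in every $H^j$. Expand $F(e^{\mathrm i\vartheta}x)=\sum_kF_k(x)e^{\mathrm ik\vartheta}$. The $F_k$ vanish at $0$, and their derivatives are locally bounded uniformly in $k$. So $F_k(\mathbf G(\cdot/w))$ has $H^j$ norm at most $C_jw^{1/2}d^{-j}$. Also $f_Y\in H^j$, because $|\phi_Y|\le|\phi_\varepsilon|$. Integrating by parts $j$ times, we get for $k\ne0$

$$\Big|\int e^{\mathrm iky/h}F_k(\mathbf G(y/w))f_Y(y)\,\mathrm dy\Big|\le C_j|k|^{-j}w^{1/2}(h/d)^j .$$

Since $h/d\asymp h^{\min(\lambda,1)}$, it remains to take $j$ large and sum over $k\neq0$. □

Lemma 3.1 and the uniform continuity of $f_Y$ and $G$ give, uniformly in $s$ and $t$,

$$\frac1dE\,\zeta_t(Y)\overline{\zeta_s(Y)}=o(1)+\begin{cases}f_Y(ws)\int G(t-x)\overline{G(s-x)}\,\mathrm dx,&\lambda<1,\\ E\,G(t-Y/\mu)\overline{G(s-Y/\mu)},&\lambda=1,\\ G(t)\overline{G(s)},&\lambda>1.\end{cases} \tag{3.1}$$

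Under (S), Lemma 3.2 shows that $E\zeta_s(Y)$ and $E\zeta_t(Y)\zeta_s(Y)$ are $O(h^\infty)$. Under (O), $E\zeta_s(Y)=o(\sqrt d)$ uniformly in $s$. To see this, approximate $G$ in $L^2$ by integrable functions and use $|EF(s-Y/h)|\le C\min(h\|F\|_1,\sqrt h\|F\|_2)$. This proves (2.1). When (A4) holds, the same statements are true for the derivatives of $\zeta$ and $G$ up to order two.

Put $\delta=|B|/(n\sigma_n)\asymp(nd)^{-1/2}$ and

$$W(s)=\delta\sum_j[\zeta_s(Y_j)-E\zeta_s(Y)],\qquad Z(s)=\operatorname{Re}[e^{-\mathrm i\omega s}W(s)]=\frac{\hat f_n(ws)-E\hat f_n(ws)}{\sigma_n}.$$

Let $M=\|Z\|_\infty$, $v(s)=\operatorname{Var}Z(s)$ and $\Lambda(s,\theta)=\log Ee^{\theta Z(s)}$. Subscripts on $\Lambda$ denote partial derivatives. We have

$$\sup v=1,\qquad \int v\le n\delta^2\|G_n\|_2^2\le C/d. \tag{3.2}$$

The summands of $Z(s)$ are bounded by $C\delta$, so $|\Lambda_{\theta\theta\theta}|\le C\delta\Lambda_{\theta\theta}$. Therefore

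$$\Lambda_{\theta\theta}=v(s)e^{O(|\theta|\delta)},\qquad \Lambda_\theta=v(s)\theta e^{O(|\theta|\delta)},\qquad\Lambda=\tfrac12v(s)\theta^2e^{O(|\theta|\delta)}. \tag{3.3}$$

**Proof of Theorem 2.1.** We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). If the scaled cumulant generating functions converge on $\mathbb R$ to a finite differentiable function, then the large deviation principle holds, with the Legendre transform of the limit as rate function. Part (i) thus follows from (2.1) and (3.3).

For (ii), it suffices to show that, uniformly in $s$ and in bounded $t$,

$$\frac{\Lambda(s,t/\delta)}{nd}=\frac{\log Ee^{tL_s(Y)}-tEL_s(Y)}{d}=o(1)+\begin{cases}\Psi_{ws}(t),&\lambda\le1,\\ \log I_0(t|G(s)|),&\lambda>1.\end{cases} \tag{3.4}$$

Under (S), Lemma 3.2 gives $Ee^{tL_s(Y)}=EI_0(t|G_n(s-Y/w)|)+O(h^\infty)$, which settles $\lambda\ge1$. For $\lambda<1$, the middle term is $d^{-1}E[e^{tL_s(Y)}-1-tL_s(Y)]+o(1)$, because $EL_s(Y)=o(\sqrt d)$. The functions $e^{tG_n}-1-tG_n$ under (O), and $I_0(t|G_n|)-1$ under (S), converge in $L^1$. A change of variable and the uniform continuity of $f_Y$ give (3.4). □

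For the uniform results we use an inequality of Pinelis and Sakhanenko (1986). For independent centered random elements $\xi_j$ of a separable Hilbert space and $\theta\ge0$,

$$E\cosh\Big(\theta\Big\|\sum_j\xi_j\Big\|\Big)\le\prod_jE\big(e^{\theta\|\xi_j\|}-\theta\|\xi_j\|\big). \tag{3.5}$$

**Lemma 3.3.** *Let the $Y_j$ be i.i.d. with a density at most $2f_Y$. Let $|\chi|\le1$ and $\|F\|_{H^1}\le1$, and let $V(s)$ be $\delta\sum_j\chi(Y_j)F(s-Y_j/w)$ minus its mean. Then, for $0\le\theta\le1/\delta$,*

$$Ee^{\theta\|V\|_\infty}\le Cd^{-1}e^{C\theta^2},\qquad Ee^{\theta\sqrt d\,\|V\|_2}\le2e^{C\theta^2}.$$

**Proof.** In $H^1[k,k+1]$ the centered summands have norm at most $2\delta$. Their second moments add up to at most

$$v_k=n\delta^2\int(|F|^2+|F'|^2)(x)\,P(x+Y/w\in[k,k+1])\,\mathrm dx .$$

Here $v_k\le C$ and $\sum_kv_k\le C/d$. Since $\|V\|_\infty\le2\sup_k\|V\|_{H^1[k,k+1]}$, inequality (3.5) gives

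$$E\cosh(\theta\|V\|_\infty)\le1+\sum_k(e^{Cv_k\theta^2}-1)\le1+Cd^{-1}\theta^2e^{C\theta^2}.$$

The second bound is (3.5) in $L^2(\mathbb R)$. □

Suppose that $z\to\infty$, $\log(1/d)=o(z^2)$ and $z\delta=O(1)$. Taking $\theta=\min(z,1/\delta)$, we find for every $N$ a constant $C_N$ such that, for large $n$,

$$P\big(\|V\|_\infty+\sqrt d\,\|V\|_2>C_Nz\big)\le e^{-Nz^2}. \tag{3.6}$$

If moreover $z\delta\to0$, then $P(\|V\|_\infty>\gamma z)\le e^{-c\gamma^2z^2}$ for each fixed $\gamma>0$ and large $n$.

We also need a deterministic fact. If $\|V\|_\infty+\|V'\|_\infty\le Cz$, then for every $s_0$

$$\operatorname{Leb}\big\{s:|e^{-\mathrm i\omega s}V(s)-e^{-\mathrm i\omega s_0}V(s_0)|\le C/z\big\}\ge z^{-4}/(2\pi). \tag{3.7}$$

Indeed, this set contains every $s\in[s_0,s_0+z^{-2}]$ for which $\omega(s-s_0)\in[0,z^{-2}]+2\pi\mathbb Z$.

**Proof of Theorem 2.2.** In part (ii) put $z=und\delta$, so that $z^2\asymp nd$. In both parts the event in question is $\{M>z\}$, and (3.6) applies. Fix $N$ and $\gamma\in(0,1/2)$. We claim that, for large $n$,

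$$P(M>z)\le e^{-Nz^2}+2\pi z^4\int P(|Z(s)|>(1-\gamma)z)\,\mathrm ds .$$

Under (S), apply (3.6) to $W$ and $W'$, apply (3.7) at a point where $|Z|>z$, and use Markov's inequality.

Under (O), split the integral defining $G_n$ over the intervals $[k,k+1]$. This gives $Z(s)=\sum_{k\ge0}\operatorname{Re}[e^{-\mathrm iks}V_k(s)]$. Here $V_k$ is $p_k=C(1+k)^\beta\|\phi_K\|_{L^2[k,k+1]}$ times a process as in Lemma 3.3, with $\chi(y)=e^{\mathrm iky/h}$. By Jensen's inequality, $\sum_{k\ge k_0}\|V_k\|_\infty/\sum_{k\ge k_0}p_k$ satisfies the first bound of that lemma. Since $\sum p_k<\infty$, for large $k_0$ the terms $k\ge k_0$ contribute at most $\gamma z/3$, except with probability $e^{-2Nz^2}$. The claim follows by applying (3.6) and (3.7) to the sum of the remaining terms and its derivative.

Next apply Markov's inequality to $\cosh(4NzZ(s))-1$. By (3.3),

$$P(|Z(s)|>z/2)\le C_Nz^2v(s)\exp\{C_Nv(s)z^2-2Nz^2\}.$$

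By (3.2), the integral of this bound over $\{v<\gamma'\}$ is at most $e^{-3Nz^2/2}$ if $\gamma'$ is small. The set $\{v\ge\gamma'\}$ has measure at most $C/(\gamma'd)$. Hence

$$\sup_sP(|Z(s)|>z)\le P(M>z)\le2e^{-Nz^2}+e^{o(z^2)}\sup_sP(|Z(s)|>(1-\gamma)z). \tag{3.8}$$

For (i), use (3.3) with Chernoff's bound on the right, and with the Gärtner–Ellis theorem on the left at points where $v(s_n)\to1$. Then let $\gamma\to0$.

For (ii), Chernoff's bound and (3.4) show that, for every $t_0>0$,

$$\limsup\frac1{nd}\log\sup_sP(\pm Z(s)>(1-\gamma)z)\le-\inf_x\max_{0\le t\le t_0}\{(1-\gamma)ut-\Psi_x(\pm t)\}.$$

These maxima are continuous functions of $x$ on the compact set $[-\infty,\infty]$, where $\Psi_{\pm\infty}=0$ if $\lambda\le1$. They increase to $\Psi_x^*(\pm u)$ as $t_0\uparrow\infty$ and $\gamma\downarrow0$. So their infima converge to $\inf_x\Psi_x^*(\pm u)$, which gives the upper bound.

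The lower bound follows from Theorem 2.1(ii) wherever $\Psi_x^*$ is finite, hence continuous, near $\pm u$. Points with $\Psi_x''(0)=0$ have $\Psi_x^*(\pm u)=\infty$ and can be ignored. At the other points we argue as follows.

- For $0<\lambda<1$, $\Psi_x$ grows superlinearly, so $\Psi_x^*$ is finite everywhere.
- For $\lambda\ge1$, $\Psi_x(t)/|t|\to1$, so $\Psi_x^*$ is finite on $(-1,1)$. When $\lambda=1$ this uses that $f_Y$ is analytic and so has full support.
- Under (O), $\Psi_x^*$ is finite on $\pm(0,\infty)$ if $\pm G$ takes a positive value. Otherwise $\Psi_x(\pm t)\le\Psi_x(\mp t)$ for $t\ge0$, and that sign does not affect the minimum. □

From now on (A1)–(A4) are in force. Write $J^\pm(s)$ for $J_n^\pm(ws)$, and $J=J^+$. By (3.3), on $\{v\ge1/2\}$ the equation $\Lambda_\theta(s,\theta)=z$ has a unique solution $\theta=\theta(s)$, and

$$\theta=\frac z{v(s)}(1+O(z\delta)),\qquad J^\pm(s)=\frac{z^2}{2v(s)}+O(z^3\delta). \tag{3.9}$$

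Let $Q$ be the probability measure with density $\exp\{\theta Z(s)-\Lambda(s,\theta)\}$. Under $Q$ the $Y_j$ are i.i.d., with a density at most $2f_Y$ for large $n$. Put $\nu=\sqrt a$ under (O) and $\nu=\omega$ under (S), and let

$$W_s(t)=e^{-\mathrm i\omega s}W(s+t),\qquad \eta=Z'(s)/\nu,\qquad m(s)=-J'(s)/z .$$

Call a sequence $s=s_n$ *critical* if $v(s_n)\to1$ and, when $\lambda=1$, $s_n$ converges. The limit is then some $x_i/\mu$. Statements proved along all critical sequences hold uniformly on sets where $v\to1$ uniformly, by a subsequence argument.

**Lemma 3.4.** *Let $s$ be critical. There are a constant $\kappa\in[0,a]$ and a $C^2$ function $\rho$, with bounded derivatives and vanishing at infinity, such that*

$$\rho(0)=1,\quad\rho'(0)=\mathrm ib\ \ (b\in\mathbb R),\quad|\rho|''(0)=-a<0,\quad|\rho(t)|<1\ \ (t\ne0).$$

*They do not depend on the sequence, except through $x_i$ when $\lambda=1$. We have $\kappa=0$ if $\lambda<1$ and $\kappa=a$ if $\lambda>1$. With $\xi=\operatorname{Re}[W_s'(0)-\mathrm ibW_s(0)]$, the following hold.*

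*(a) $E_QW_s^{(k)}(t)=z\rho^{(k)}(t)+o(z)$ uniformly in $t$, for $k\le2$.*

*(b) The $Q$-covariance matrix of $(Z(s),\eta)$ tends to the identity. Under (S), that of $(Z(s),\eta,\xi)$ tends to $\operatorname{diag}(1,1,a-\kappa)$.*

*(c) $E_QZ'(s)=(1+o(1))m(s)$ and $J''(s)=z^2(\kappa+o(1))$. Under (S), $E_Q\xi=E_QZ'(s)+zO(h^\infty)$.*

**Proof.** According as $\lambda<1$, $\lambda=1$ or $\lambda>1$, let $e(t)$ be $G(t+\cdot)\in L^2(\mathbb R)$, $G(t+(x_i-Y)/\mu)\in L^2(P)$ or $G(t)\in\mathbb C$. Normalize so that $\|e(0)\|=1$. Then $\|e(t)\|$ is maximal at $0$. Put

$$\rho(t)=\langle e(t),e(0)\rangle,\qquad \kappa=-\tfrac12(\|e\|^2)''(0)=-\operatorname{Re}\rho''(0)-\|e'(0)\|^2\ge0 .$$

Then $\rho'(0)=\mathrm ib$ is imaginary, and

$$-|\rho|''(0)=-\operatorname{Re}\rho''(0)-b^2=\kappa+\|e'(0)-\mathrm ibe(0)\|^2 .$$

Under (O), $\rho$ is the characteristic function of a symmetric density with variance $a$. For $0<\lambda<1$, Plancherel's theorem gives $\rho(t)=(1-\mathrm it/2)^{-2\alpha-1}$. For $\lambda>1$, $\rho=G$. For $\lambda=1$, $\rho=\rho_i$. In this last case $G'/G$ and $G(t+\cdot)/G$, $t\ne0$, are nonconstant analytic functions, so neither $e'(0)$ nor $e(t)$ is a multiple of $e(0)$. The stated properties of $\rho$ and $\kappa$ follow in every case.

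Under (S), (3.1) and the remarks after it give, uniformly in $t$ and for $k,l\le2$,

$$EW_s^{(k)}(t)\overline{W_s^{(l)}(0)}\to2\langle e^{(k)}(t),e^{(l)}(0)\rangle,\qquad EW_s^{(k)}(t)W_s^{(l)}(0)\to0 .$$

Under (O), $W$ is real and the first limit holds without the factor $2$. In both cases $EW_s^{(k)}(t)Z(s)\to\rho^{(k)}(t)$.

Under every tilt with parameter between $0$ and $\theta$, the third joint cumulants of these variables are $O(n\delta^3d)=O(\delta)$. So passing from $P$ to $Q$ changes covariances by $O(z\delta)$. It changes each mean by $\theta$ times the covariance with $Z(s)$, up to $O(z^2\delta)$. This proves (a). It also proves (b), since $e'(0)-\mathrm ibe(0)$ is orthogonal to $e(0)$ and

$$Z'(s)=\xi+(\omega-b)\operatorname{Im}W_s(0). \tag{3.10}$$

For (c), implicit differentiation gives $J'=-\Lambda_s=-\theta E_QZ'(s)$ and $J''=-\Lambda_{ss}+\Lambda_{s\theta}^2/\Lambda_{\theta\theta}$. Under (S) we must control the derivatives that fall on $e^{-\mathrm i\omega s}$. Write $\Lambda(s,\theta)=ng(s,\omega s,\theta\delta)$, where

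$$g(s,\varphi,u)=\log Ee^{uL}-uEL,\qquad L=\operatorname{Re}[e^{-\mathrm i\varphi}\zeta_s(Y)].$$

A derivative in $\varphi$ has rotation average zero. By Lemma 3.2, every partial derivative of $g$ involving $\varphi$ is therefore $O(h^\infty)$ for $|u|\le1$. Since $g=g_u=0$ at $u=0$, Taylor's formula in $u$ and $n\delta^2\le C/h$ give

$$ng_\varphi,\ ng_{\varphi\varphi},\ ng_{s\varphi}=z^2O(h^\infty),\qquad n\delta g_{u\varphi}=zO(h^\infty).$$

As $ng_\varphi=\theta E_Q\operatorname{Im}W_s(0)$, (3.10) yields the statement on $E_Q\xi$. Moreover, under both (O) and (S),

$$\Lambda_{ss}=\theta E_Q\operatorname{Re}W_s''(0)+\theta^2\operatorname{Var}_Q\operatorname{Re}W_s'(0)+o(z^2)=-z^2(\kappa+o(1)),$$

$$\Lambda_{s\theta}=E_Q\operatorname{Re}W_s'(0)+\theta\operatorname{Cov}_Q(Z(s),\operatorname{Re}W_s'(0))+o(z)=o(z).$$

Since $\Lambda_{\theta\theta}\to1$, the proof is complete. □

The next lemma describes a high excursion. Put

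$$\psi(x)=4\sinh^2(zx),\quad R=e^{-2zM}\int\psi(Z(t))\,\mathrm dt,\quad \mathcal H=\frac{\sqrt\pi}{z\nu R},\quad\Delta=z(M-Z(s)).$$

Let $\ell_*=1$ under (O) and $\ell_*=\min(1,\ell)$ under (S), so that $c\le\nu\ell_*\le Cz$. Let $\langle\tau\rangle$ denote the distance from $\tau$ to $\ell\mathbb Z$.

**Lemma 3.5.** *Consider any sequence of sample paths for which $\max_{k\le2}\|W_s^{(k)}/z-\rho^{(k)}\|_\infty\to0$ and $\|W\|_2\le Cz/\sqrt d$.*

*(a) For large $n$, $\mathcal H\le C\ell_*$, where $C$ depends only on $\rho$.*

*(b) Let $\eta=O(1)$. Assume either (O), or (S) with $\ell\to\infty$ and $\xi=o(\ell)$. Then $\mathcal H\to1$ and $\Delta=\eta^2/2+o(1)$.*

*(c) Assume (S), and let $\ell$, $\eta$ and $\xi$ be bounded. With $\tau=\xi/a$,*

$$\mathcal H\sim\frac{e^{-a\langle\tau\rangle^2}}{\sum_{k\in\mathbb Z}e^{-a(k\ell-\tau)^2}},\qquad\Delta=\frac{\eta^2}2+\frac a2\big(\tau^2-\langle\tau\rangle^2\big)+o(1).$$

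**Proof.** We have $M\sim z$, while $|Z(s+t)|\le(1-c)z$ outside any fixed neighborhood of $t=0$. Since $\psi(x)\le4z^2x^2e^{2z|x|}$, such $t$ contribute at most $e^{-cz^2}$ to $R$. So if $t_n\to0$ slowly enough, $M$ is attained in the window $|t|\le t_n$, and

$$R=\int_{|t|\le t_n}e^{-2z(M-|Z(s+t)|)}\,\mathrm dt+o(z^{-2}).$$

The error is $o(1/(z\nu\ell_*))$. We may also assume that $zt_n\to\infty$, that $|W_s|'(0)=o(zt_n)$, and, under (S), that $\omega t_n\to\infty$.

Under (O), $Z''=-az(1+o(1))$ in the window. Thus $z(M-Z(s+t))=(1+o(1))az^2(t-t^*)^2/2$, where $t^*=(1+o(1))Z'(s)/(az)$. This gives (a) and (b).

Under (S), write $W_s=re^{\mathrm i\varphi}$ in the window. There $r\sim z$, $r''\sim-az$, $\varphi\to0$ and $\varphi'=O(1)$. The maximum $r^*$ of $r$ is attained at $t^*=(1+o(1))r'(0)/(az)=o(t_n)$. We have $Z(s+t)=r\cos\vartheta$, where $\vartheta(t)=\omega t-\varphi(t)$ and $\vartheta'\sim\omega$. Put $\tau^*=z\vartheta(t^*)/\omega$. From

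$$r'(0)=(1+o(1))\operatorname{Re}W_s'(0)+(b+o(1))\operatorname{Im}W_s(0),\qquad z\varphi(0)=(1+o(1))\operatorname{Im}W_s(0)$$

and (3.10), we obtain $\tau^*=\xi/a+o(|\xi|+|\eta|)$.

Write $\vartheta=k\pi+p/z$ with $k\in\mathbb Z$ and $|p|\le\pi z/2$. Then $\mathrm dt=(1+o(1))\,\mathrm dp/(z\omega)$ and $z(t-t^*)=(1+o(1))(k\ell-\tau^*+p/\omega)$. Also $r^*-|Z|=(r^*-r)+r(1-\cos(p/z))$. Therefore, uniformly in the window,

$$z(r^*-|Z(s+t)|)=(1+o(1))\Big\{\frac a2(k\ell-\tau^*)^2+z^2\Big(1-\cos\frac pz\Big)\Big\}. \tag{3.11}$$

The term $p/\omega$ has been absorbed in the factor $1+o(1)$, using $\omega\to\infty$ and $z^2(1-\cos(p/z))\ge4p^2/\pi^2$.

For (a), suppose first that $\ell\le1$. At least $1/\ell$ integers $k$ satisfy $|k\ell-\tau^*|\le1$. Since $M\le r^*$, integrating over these $k$ and over $|p|\le1$ gives $R\ge c/(z\omega\ell)$. If $\ell>1$, the bound $|Z''|\le Cz\omega^2$ near a maximizer of $|Z|$ gives $R\ge c/(z\omega)$.

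For (b), we have $\tau^*=o(\ell)$. Taking $k=p=0$ in (3.11) shows that $z(r^*-M)=o(\ell^2)$. Hence $z(M-|Z|)\ge c(k^2\ell^2+p^2)$ for $k\ne0$, and these $k$ contribute $o(1/(z\omega))$ to $R$. The piece $k=0$ is $|\omega t|\le\pi/2+o(1)$, and $x\mapsto Z(s+x/\omega)/z$ converges to $\cos x$ in $C^2[-2,2]$. Laplace's method applies to this piece as under (O), with $\omega^2$ in place of $a$.

For (c), minimizing (3.11) gives $z(r^*-M)=a\langle\tau\rangle^2/2+o(1)$. At $t=0$ we have $k=0$ and $p=-\eta+o(1)$, so $z(r^*-Z(s))=a\tau^2/2+\eta^2/2+o(1)$. Finally, (3.11) gives

$$\int_{|t|\le t_n}e^{-2z(r^*-|Z(s+t)|)}\,\mathrm dt\sim\frac{\sqrt\pi}{z\omega}\sum_ke^{-a(k\ell-\tau)^2}.$$

Here the sum is of order $1/\ell$, and the Gaussian bounds from (3.11) make large values of $|k\ell|$ and $|p|$ uniformly negligible. These three relations prove (c). □

**Proof of Theorem 2.3.** By passing to subsequences, we may assume under (S) that $\ell$ converges in $[0,\infty]$. Note that $w\Theta_n/h\asymp\nu\ell_*$.

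*Step 1: localization.* Choose $\gamma=\gamma_n\to0$ with $z\delta+z^{-2}\log(z/d)=o(\gamma)$. Call a quantity *negligible* if it is $O(\exp\{-z^2/2-c\gamma z^2\})$.

The derivative $v'(s)=2E[Z(s)\operatorname{Re}W_s'(0)]+\omega\operatorname{Im}E[W_s(0)^2]$ is uniformly bounded. So $v\ge1-z^{-2}$ on an interval of length $cz^{-2}$. By (3.9),

$$\int_{v\ge1/2}e^{-J^\pm}\,\mathrm ds\ge\exp\{-z^2/2-o(\gamma z^2)\}.$$

Negligible quantities are thus of smaller order than the right side of (2.2). Let

$$U^\pm=\{s:v(s)>1/2,\ J^\pm(s)<(1+\gamma)z^2/2\}.$$

These sets are open, and they are bounded because $v$ is Lipschitz and integrable. By (3.9), $v\ge1-2\gamma$ on $U^\pm$ and $v\le1-\gamma/2$ off $U^\pm$. By (3.2), the integral of $e^{-J^\pm}$ over $\{v\ge1/2\}\setminus U^\pm$ is negligible.

By (3.6), for a suitable $C$ the event $\mathcal E=\{\|W\|_\infty+\|W'\|_\infty+\sqrt d\|W\|_2\le Cz\}$ satisfies $P(\mathcal E^c)\le e^{-2z^2}$. On $\mathcal E\cap\{M>z\}$, $R$ is finite, and (3.7) gives $R\ge cz^{-4}$. By the definition of $R$ and Fubini's theorem,

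$$P(\mathcal E,M>z)=\int(\mathcal I^++\mathcal I^-)\,\mathrm ds,\qquad \mathcal I^\pm(s)=E\Big[\frac{\psi(Z(s))e^{-2zM}}R;\ \mathcal E,\ M>z,\ \pm Z(s)>0\Big].$$

On $\{M>z\}$ we have $\psi(Z(s))e^{-2zM}\le8(\cosh(zZ(s))-1)e^{-z^2}$. So (3.3) gives, for $s\notin U^\pm$,

$$\mathcal I^\pm(s)\le Cz^6v(s)\exp\{-z^2/2-\gamma z^2/4+o(\gamma z^2)\}.$$

The integral of this bound is negligible by (3.2). It remains to evaluate $\int_{U^+}\mathcal I^+$; the other sign follows on replacing $\zeta$ by $-\zeta$.

*Step 2: the integrand.* Let $s$ be critical and put $T=z(Z(s)-z)$. Changing the measure to $Q$ gives

$$\mathcal I^+(s)=\frac{z\nu}{\sqrt\pi}\,e^{-J(s)}E_Q[\Xi\,\mathcal H],$$

$$\Xi=\mathbf 1\{\mathcal E,\ Z(s)>0,\ T+\Delta>0\}\,(1-e^{-2zZ(s)})^2e^{-\theta T/z-2\Delta}.$$

Since $\Delta\ge0$ and $\theta/z\to1$, we have $\Xi\le e^{-|T|/2}$.

By the Cauchy–Schwarz inequality and (3.3), $Q(\mathcal E^c)\le e^{-z^2/2+o(z^2)}$. Lemma 3.3 under $Q$ and Lemma 3.4(a) then provide events $\mathcal A\subset\mathcal E$, with $Q(\mathcal A^c)\le z^{-5}$, on which the hypotheses of Lemma 3.5 hold uniformly. Since $R\ge cz^{-4}$ whenever $\Xi>0$, the event $\mathcal A^c$ contributes $o(\nu\ell_*e^{-J})$ to $\mathcal I^+$.

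We now use the multivariate Berry–Esseen theorem (Bentkus, 2003). In a fixed dimension, let a sum of centered i.i.d. vectors have identity covariance. Then its law differs from the standard normal law, on every convex set, by at most a constant times the sum of the third absolute moments of the summands.

Let $\mathbf V=(\eta-E_Q\eta,\ \xi-E_Q\xi)$, omitting the second coordinate under (O). Add an independent standard normal variable to that coordinate. By Lemma 3.4(b), $(Z(s)-z,\mathbf V)$ then has a nonsingular limiting covariance under $Q$. The third moments of its summands add up to $O(\delta)=o(1/z)$. Hence $zQ(T\in[k,k+1])\le C$ for all $k$, and events $\{T\in[t_1,t_2],\ \mathbf V\in\text{a rectangle}\}$ have their Gaussian probabilities up to $o(1/z)$. The added variable is removed by dividing Fourier transforms. We obtain the weak convergence of finite measures

$$z\sqrt{2\pi}\,e^{-|t|/2}\,Q(T\in\mathrm dt,\mathbf V\in\cdot)\ \Rightarrow\ e^{-|t|/2}\mathrm dt\otimes N(0,1)\otimes N(0,a-\kappa). \tag{3.12}$$

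In particular, Lemma 3.5(a) gives

$$\mathcal I^+(s)\le C\nu\ell_*e^{-J(s)}. \tag{3.13}$$

Suppose in addition that $m(s)\to m_0\in\mathbb R$, with $m_0=0$ under (O). By Lemma 3.4(c), $E_Q\eta\to0$. Under (S), $E_Q\xi\to m_0$ if $\ell$ is bounded, and $E_Q\xi=o(\ell)$ if $\ell\to\infty$.

On $\mathcal A$ the variable $e^{|T|/2}\Xi\mathcal H/\ell_*$ is bounded. Lemma 3.5(b) or (c) gives its limit whenever $(T,\mathbf V)$ converges, unless $T+\Delta\to0$. The exceptional limit points form a null set for the right side of (3.12). We may therefore pass to the limit in (3.12). Let $\mathcal N$ be standard normal. Since $\int_{-\Delta}^\infty e^{-t-2\Delta}\mathrm dt=e^{-\Delta}$ and $Ee^{-\mathcal N^2/2}=2^{-1/2}$, we get

$$\mathcal I^+(s)=\frac\nu{2\pi}e^{-J(s)}\{\Upsilon(m_0)+o(\ell_*)\}. \tag{3.14}$$

Here $\Upsilon=1$ under (O) and when $\ell\to\infty$. For bounded $\ell$,

$$\Upsilon(m_0)=E\,g_\ell\Big(\frac{m_0+\sqrt{a-\kappa}\,\mathcal N}a\Big),\qquad g_\ell(\tau)=\frac{e^{-a(\tau^2+\langle\tau\rangle^2)/2}}{\sum_ke^{-a(k\ell-\tau)^2}} .$$

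In this case $g_\ell/\ell$ converges uniformly to a bounded continuous function. If $\ell\to0$, the limit is $\sqrt{a/\pi}\,e^{-a\tau^2/2}$.

*Step 3: averaging over $s$.* If $\lambda\ne1$, let $U=U^+$. If $\lambda=1$, split $U^+$ into its parts near the points $x_i/\mu$. Along a subsequence, discard the parts on which $\int e^{-J}\le\exp\{-z^2/2-\gamma z^2/4\}$; they are negligible by (3.13). Let $U$ be any remaining part.

Let $\pi_n$ be the probability measure on $U$ with density proportional to $e^{-J}$. We show by Stein's characterization of the normal law that $m\Rightarrow N(0,\kappa)$ under $\pi_n$.

The function $q=e^{-J}-e^{-(1+\gamma)z^2/2}$ vanishes on the boundary of $U$, and $q'=zme^{-J}$. By (3.2), $\int_Uq\sim\int_Ue^{-J}$. By Lemma 3.4(c), $m'=-z(\kappa+o(1))$ uniformly on $U$. Integrate $F(m)q'$ by parts on each component of $U$. For $F\in C^1$ with bounded derivative, this gives

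$$\int mF(m)\,\mathrm d\pi_n=\kappa\int F'(m)\,\mathrm d\pi_n+o(1).$$

The choice $F(m)=m$ gives $\int m^2\,\mathrm d\pi_n\to\kappa$. The choice $F(m)=e^{\mathrm itm}$ then shows that the characteristic function $\phi$ of any limit law satisfies $\phi'(t)=-\kappa t\phi(t)$. So $m\Rightarrow N(0,\kappa)$.

Now integrate (3.14) over $U$, using (3.13) on sets of small $\pi_n$-measure. Under (O), where $\kappa=0$, and when $\ell\to\infty$, we get $\int_U\mathcal I^+\sim(\nu/2\pi)\int_Ue^{-J}$. For bounded $\ell$, the argument of $g_\ell$ becomes centered normal with variance $(\kappa+a-\kappa)/a^2=1/a$. The same relation then holds with the additional factor

$$\sqrt{\frac a{2\pi}}\int\frac{e^{-a\langle\tau\rangle^2/2}\,e^{-a\tau^2}}{\sum_ke^{-a(k\ell-\tau)^2}}\,\mathrm d\tau=\sqrt{\frac a{2\pi}}\int_{-\ell/2}^{\ell/2}e^{-a\tau^2/2}\,\mathrm d\tau=2\Phi\Big(\frac{\sqrt a\,\ell}2\Big)-1 .$$

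The first equality comes from summing over the translates of $[-\ell/2,\ell/2]$ by $\ell\mathbb Z$. In all cases, therefore,

$$\int_U\mathcal I^+\,\mathrm ds\sim\frac{w\,\Theta_n}{2\pi h}\int_Ue^{-J}\,\mathrm ds .$$

Summing over the parts and the two signs, and putting $x=ws$, gives (2.2). □

**Proof of Corollary 2.1.** Here $v(s)\to(1+s^2)^{-\alpha-1}$ uniformly, so a sequence is critical exactly when it tends to $0$. Choose $t_n\to0$ with $zt_n\to\infty$ and $U^\pm\subset[-t_n,t_n]$. The minimum of $J^\pm$ on $\{v\ge1/2\}$ is attained in $U^\pm$. By Lemma 3.4(c), $(J^\pm)''\sim az^2$ uniformly on $[-2t_n,2t_n]$. Laplace's method and Step 1 give

$$\int_{v\ge1/2}e^{-J^\pm}\,\mathrm ds\sim\frac1z\sqrt{\frac{2\pi}a}\;e^{-\min_{D_n} J_n^\pm}.$$

Insert this in (2.2), together with $a=\alpha+1$, $\ell=\pi z/\omega$ and

$$\Theta_n=\ell\sqrt{\frac a{2\pi}}\int_0^1e^{-a\ell^2t^2/8}\,\mathrm dt .$$

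This proves the first assertion. By (3.9), $\min_{D_n}J_n^\pm=z^2/2+O(z^3/\sqrt n)$. The last integral tends to $1$ if and only if $\ell\to0$, which gives the remaining assertions. □
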